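# A Short Proof of the Social Value Orientation Expansions for Two Player Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two player quadratic games under *social value orientation* (SVO), in which each player minimizes a weighted sum of both players' costs. Assuming that the game matrices are invertible, Calderone and Oishi showed that the equilibria in the cooperative range lie on curves joining classical solutions of the game, each governed by one matrix. When that matrix is diagonalizable, they bounded the curve by two ellipsoids if the spectrum is positive, and computed the asymptotes associated with negative eigenvalues. We give a shorter proof of this characterization under the same hypotheses. Centering each gradient at its own zero turns the optimality conditions into a single balance equation. The expansions are rearrangements of this equation, and one inner product gives both ellipsoidal bounds. The same inner product confines the curve to an ellipsoid of half the radius.

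## 1 Introduction

An autonomous agent that shares a road or a workspace with people must anticipate behavior that is partly selfish and partly considerate. Social value orientation (Liebrand and McClintock, 1988) measures this mixture by one angle per agent, and Schwarting et al. (2019) used it to predict the behavior of drivers. To design with such a model, one needs to know how the equilibrium moves as the angles change.

Calderone and Oishi (2024) answered this question for two player quadratic games. Their main result is a pair of expansions (their Props. 2 and 3), from which they derive ellipsoidal bounds (Props. 4 and 5) and asymptotes (Prop. 7). Their proof solves for the equilibrium and then reshapes the inverse with the Woodbury identity until the endpoints of the curve appear. A contraction lemma gives one ellipsoid. The other requires a second expansion from the opposite endpoint and a comparison of the eigenstructures of the two expansions. A further Woodbury computation gives two auxiliary expansions (Props. 8 and 9). We know of no other proof.

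Related geometry has a long history for symmetric positive definite weights. Chamberlain and Leamer (1976) and Leamer (1982) confine matrix weighted averages to ellipsoids in Bayesian regression. Touré et al. (2018) describe the Pareto set of two strictly convex quadratics as a curve between their minimizers. We borrow two ideas from the theory of matrix weighted averages. One is to describe an average by an equation that balances its displacements from the two endpoints. The other is to obtain an ellipsoid from the sign of an inner product of those displacements. Here the weights need not be symmetric or definite.

We introduce the endpoints $p,q$ before solving for the equilibrium. The optimality conditions then read
$$
L^\top(u-p)=t\,(q-u),
$$
where the matrix $L$ is fixed along the curve and $t>0$ is the curve parameter. This equation gives 1) the expansions, with no matrix inversion identity; 2) both ellipsoids at once, and a smaller one, for diagonalizable $L$ with positive spectrum; and 3) the asymptotes, for diagonalizable $L$. The original statements, the coordinates and the norm are due to Calderone and Oishi. None of their results is used in our proofs.

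Sections 2 and 3 set up the game, and Section 4 states the expansions. Section 5 treats the bounded and unbounded cases, and Section 6 concludes. The Appendix (Section 7) proves the expansions, including the two auxiliary ones.

## 2 Social Value Orientation

Player $i\in\{1,2\}$ chooses $u_i\in\mathbb R^{d_i}$ and has cost $J_i(u)$, where $u=(u_1,u_2)\in\mathbb R^d$ and $d=d_1+d_2$. With orientation $\theta_i$, the player minimizes
$$
\mathbf J_i=\cos\theta_i\,J_i+\sin\theta_i\,J_{-i},
$$
where $-i$ is the other player. We work in the cooperative range $\theta=(\theta_1,\theta_2)\in(0,\pi/2)^2$.

## 3 Nash Equilibria of Quadratic Games

Let $J_i(u)=\frac12u^\top M_iu+c_i^\top u$, with $M_i$ symmetric and
$$
M_1=\begin{bmatrix}A_1&B_1^\top\\B_1&D_1\end{bmatrix},\quad
M_2=\begin{bmatrix}D_2&B_2\\B_2^\top&A_2\end{bmatrix},\quad
c_1=\begin{bmatrix}a_1\\b_1\end{bmatrix},\quad
c_2=\begin{bmatrix}b_2\\a_2\end{bmatrix}.
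$$
Regroup the blocks as
$$
\mathbf M=\begin{bmatrix}A_1&B_2\\B_1&A_2\end{bmatrix},\quad
\mathbf N=\begin{bmatrix}D_2&B_1^\top\\B_2^\top&D_1\end{bmatrix},\quad
\mathbf a=\begin{bmatrix}a_1\\a_2\end{bmatrix},\quad
\mathbf b=\begin{bmatrix}b_2\\b_1\end{bmatrix}.
$$
(Calderone and Oishi print the blocks of $\mathbf b$ in the opposite order. Their equilibrium formula (5) uses the order above.)

**Assumption 1.** The matrices $\mathbf M,\mathbf N,M_1,M_2$ are nonsingular.

This assumption holds throughout. It defines four reference points:

- the Nash point $\mathbf u_{\mathrm N}=-\mathbf M^{-\top}\mathbf a$;
- the altruistic Nash point $\mathbf u_{\mathrm A}=-\mathbf N^{-\top}\mathbf b$;
- the stationary points $\mathbf u_i=-M_i^{-1}c_i$ of the two costs.

An affine map is determined by its linear part and one zero. Writing $\nabla_j$ for the gradient in $u_j$, we therefore have
$$
\begin{bmatrix}\nabla_1J_1\\\nabla_2J_2\end{bmatrix}=\mathbf M^\top(u-\mathbf u_{\mathrm N}),\qquad
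\begin{bmatrix}\nabla_1J_2\\\nabla_2J_1\end{bmatrix}=\mathbf N^\top(u-\mathbf u_{\mathrm A}),\qquad
\nabla J_i=M_i^\top(u-\mathbf u_i).
\tag{1}
$$

## 4 SVO Nash Equilibria

An *SVO-equilibrium* is a solution of the first order conditions
$$
\cos\theta_1\,\nabla_1J_1+\sin\theta_1\,\nabla_1J_2=0,\qquad
\cos\theta_2\,\nabla_2J_2+\sin\theta_2\,\nabla_2J_1=0.
\tag{2}
$$
Calderone and Oishi restrict attention to well-posed games, in which each $\mathbf J_i$ is convex in $u_i$. The solutions of (2) are then exactly the Nash equilibria for $\mathbf J_1,\mathbf J_2$. Our arguments use only (2).

### 4.1 Coordinate Transformations

For the Nash expansion (**E1**) and the player-opt expansion (**E2**), set
$$
\textbf{E1:}\ \ (\tan\theta_1,\tan\theta_2)=t(\cos\phi,\sin\phi),\qquad
\textbf{E2:}\ \ (\tan\theta_1,\cot\theta_2)=t(\cos\psi,\sin\psi).
\tag{3}
$$
These are polar coordinates on the open positive quadrant. Each thus gives a bijection between $(0,\pi/2)^2$ and $(0,\pi/2)\times(0,\infty)$.

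### 4.2 Nash and Player-opt Expansions (E1 & E2)

We treat both expansions in the following notation.

| | $\alpha$ | $X$ | $Y$ | $p$ | $q$ |
|---|---|---|---|---|---|
| **E1** | $\phi$ | $\mathbf M$ | $\mathbf N$ | $\mathbf u_{\mathrm N}$ | $\mathbf u_{\mathrm A}$ |
| **E2** | $\psi$ | $M_1$ | $M_2$ | $\mathbf u_1$ | $\mathbf u_2$ |

Fix $\alpha\in(0,\pi/2)$ and define the invertible matrices
$$
H=\mathbf{blkdg}(\cos\alpha\,I_{d_1},\ \sin\alpha\,I_{d_2}),\qquad L=XH^{-1}Y^{-1}.
$$
When $L$ is diagonalizable over $\mathbb C$, write $L=V\Lambda V^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $V_i$ be the columns of $V$ and $W_i^\top$ the rows of $V^{-1}$. These are the right and left eigenvectors of $L$.

**Proposition 1 (E1 & E2).** *Let $\theta$ correspond to $(\alpha,t)$ under (3). A point $u$ is an SVO-equilibrium if and only if it satisfies the balance equation*
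$$
L^\top(u-p)=t\,(q-u).
\tag{4}
$$
*There is exactly one such point if and only if $-t\notin\operatorname{spec}(L)$, and it is then*
$$
\mathbf u_\theta=\Gamma(t)=p+G(t)(q-p),\qquad G(t)=\Big[\tfrac1tL+I\Big]^{-\top}.
\tag{5}
$$
*If in addition $L$ is diagonalizable, then*
$$
G(t)=\sum_i W_i\,\frac{t}{\lambda_i+t}\,V_i^\top .
\tag{6}
$$

*Proof.* See Appendix 7.1. ∎

Since $G(t)=t(L^\top+tI)^{-1}$, the curve extends continuously to $\Gamma(0)=p$ and tends to $q$ as $t\to\infty$. Intuitively, (4) compares the displacement already made, $u-p$, with the displacement that remains, $q-u$.

## 5 Set of SVO Equilibria

### 5.1 Case 1: Bounded SVO Equilibria

When $L$ is diagonalizable with real eigenvalues, take $V$ real and put $P=VV^\top\succ0$. Write $\langle x,y\rangle_P=x^\top Py$, let $\|\cdot\|_P$ be the associated norm, and let $\mathcal B(c,r)$ be the open ball in that norm.

**Proposition 2.** *Suppose that $L$ is diagonalizable with positive real eigenvalues and that $r=\|q-p\|_P>0$. Then for every $t>0$,*
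$$
\Gamma(t)\in\mathcal B\Big(\frac{p+q}2,\frac r2\Big)\subset\mathcal B(p,r)\cap\mathcal B(q,r).
\tag{7}
$$

*Proof.* Put $x=\Gamma(t)-p$ and $y=q-\Gamma(t)$, so that $ty=L^\top x$ by (4). Here $x\neq0$, since otherwise $y=0$ and $p=q$. As $V^\top L^\top=\Lambda V^\top$,
$$
t\,\langle x,y\rangle_P=x^\top PL^\top x=\sum_i\lambda_i\,(V_i^\top x)^2>0.
$$
Hence $\|2\Gamma(t)-p-q\|_P=\|x-y\|_P<\|x+y\|_P=r$. The inclusion of balls is the triangle inequality. ∎

Geometrically this is Thales' theorem: the segment $pq$ subtends an obtuse angle at $\Gamma(t)$. No $P$-ball of radius less than $r/2$ contains the curve, because its endpoints are at distance $r$.

Every $\theta$ lies on one curve of each family, so we may apply Proposition 2 twice. Subscripts indicate the family.

**Corollary 1.** *Let $\phi,\psi$ be the angles of $\theta$ in (3). If the hypotheses of Proposition 2 hold for both, then*
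$$
\mathbf u_\theta\in
\mathcal B_\phi(\mathbf u_{\mathrm N},r)\cap\mathcal B_\phi(\mathbf u_{\mathrm A},r)\cap
\mathcal B_\psi(\mathbf u_1,r')\cap\mathcal B_\psi(\mathbf u_2,r'),
$$
*where $r=\|\mathbf u_{\mathrm A}-\mathbf u_{\mathrm N}\|_{P_\phi}$ and $r'=\|\mathbf u_2-\mathbf u_1\|_{P_\psi}$.*

**Remark 1.** The original statement does not exclude $t=0$ or $p=q$. In both cases $\Gamma(t)=p$ lies at distance exactly $r$ from $q$. The balls must then be taken closed, and with closed balls (7) is immediate.

**Remark 2.** The proof needs only $P\succ0$ and $LP+PL^\top\succ0$. By Lyapunov's theorem, a real symmetric $P$ with these properties exists whenever every eigenvalue of the real matrix $L$ has positive real part (Horn and Johnson, 1991, §2.2). With that choice of $P$, (7) holds for all such $L$, including those with complex eigenvalues or nontrivial Jordan blocks.

### 5.2 Case 2: Unbounded SVO Equilibria

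#### 5.2.1 Finite Blow-up Points

As in the original paper, the asymptotes are read off from (6).

**Proposition 3.** *Suppose that $L$ is diagonalizable. For a real eigenvalue $\lambda<0$, let $\mathcal J=\{i:\lambda_i=\lambda\}$ and*
$$
\mathbf u^{\mathrm{inf}}_\lambda=\sum_{i\in\mathcal J}W_iV_i^\top(q-p),\qquad
\mathbf u^{\mathrm{fin}}_\lambda=\sum_{i\notin\mathcal J}W_i\Big(1+\frac{\lambda_i}{|\lambda|}\Big)^{-1}V_i^\top(q-p).
$$
*Then, as $t\to|\lambda|$,*
$$
\Gamma(t)=p+\mathbf u^{\mathrm{fin}}_\lambda+\Big(1+\frac\lambda t\Big)^{-1}\mathbf u^{\mathrm{inf}}_\lambda+O\big(|t+\lambda|\big).
\tag{8}
$$
*The curve $\Gamma$ is unbounded if and only if $\mathbf u^{\mathrm{inf}}_\lambda\ne0$ for some real eigenvalue $\lambda<0$.*

*Proof.* Substitute (6) into (5). The terms with $i\in\mathcal J$ sum to $(1+\lambda/t)^{-1}\mathbf u^{\mathrm{inf}}_\lambda$. The other terms of the sum are smooth at $t=|\lambda|$, where they total $\mathbf u^{\mathrm{fin}}_\lambda$. This proves (8), and shows that $\Gamma$ is unbounded if $\mathbf u^{\mathrm{inf}}_\lambda\neq0$.

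If every $\mathbf u^{\mathrm{inf}}_\lambda$ vanishes, only terms with $\lambda_i\notin(-\infty,0]$ remain, since $L$ is invertible. Their coefficients $t/(\lambda_i+t)$ are continuous on $[0,\infty)$ and tend to $1$, so they are bounded. ∎

Both vectors are real, by (8) and the fact that $\Gamma$ is real. When $\mathbf u^{\mathrm{inf}}_\lambda\neq0$, the asymptote is the line $p+\mathbf u^{\mathrm{fin}}_\lambda+\mathbb R\,\mathbf u^{\mathrm{inf}}_\lambda$.

#### 5.2.2 A Basic $2\times2$ Example

Take scalar actions and the positive definite cost matrices
$$
M_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad M_2=\begin{bmatrix}5&2\\2&1\end{bmatrix},
\qquad\text{so that}\qquad
\mathbf M=\begin{bmatrix}1&2\\2&1\end{bmatrix},\quad \mathbf N=\begin{bmatrix}5&2\\2&5\end{bmatrix}.
$$
Choose the linear terms so that $\mathbf u_{\mathrm N}=0$ and $\mathbf u_{\mathrm A}=(1,1)+\beta(1,-1)$. For $\phi=\pi/4$, the symmetric matrix $L$ has eigenvalue $3\sqrt2/7$ on $(1,1)$ and $-\sqrt2/3$ on $(1,-1)$. With $\tau=\tan\theta_1=\tan\theta_2=t/\sqrt2$, we get
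$$
\Gamma=\frac{7\tau}{7\tau+3}\,(1,1)+\beta\,\frac{3\tau}{3\tau-1}\,(1,-1).
$$
If $\beta\ne0$, the curve blows up at $\tau=1/3$ along the line $\frac7{16}(1,1)+\mathbb R(1,-1)$. If $\beta=0$, the curve is bounded despite the negative eigenvalue, and at $\tau=1/3$ every point of that line solves (4).

## 6 Discussion & Conclusion

The characterization of Calderone and Oishi rests on the balance equation (4), which is the first order condition in centered form. Both endpoints are present from the start, so no Woodbury computation is needed to recover them. Both also enter one inner product, which replaces the contraction lemma, the reversed expansion and the comparison of eigenstructures, and gives a smaller ellipsoid. We have not addressed their further question of which costs guarantee a positive spectrum.

## 7 Appendix

### 7.1 Proof of Expansions 1 & 2

*Proof of Proposition 1.* Divide the first equation of (2) by $\cos\theta_1$. Divide the second by $\cos\theta_2$ for **E1**, or by $\sin\theta_2$ for **E2**. By (3), the resulting systems are
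$$
\textbf{E1:}\ \begin{bmatrix}\nabla_1J_1\\\nabla_2J_2\end{bmatrix}+tH\begin{bmatrix}\nabla_1J_2\\\nabla_2J_1\end{bmatrix}=0,
\qquad
\textbf{E2:}\ \nabla J_1+tH\,\nabla J_2=0.
$$
By (1), both read $X^\top(u-p)=tHY^\top(q-u)$. Multiplying by $(HY^\top)^{-1}$ gives (4). Adding $t(u-p)$ to both sides gives the equivalent square system
$$
(L^\top+tI)(u-p)=t\,(q-p),
$$
which proves the uniqueness claim and (5). In the diagonalizable case, $L^\top W_i=\lambda_iW_i$, so $G(t)W_i=\frac{t}{\lambda_i+t}W_i$. Applying $G(t)$ to $I=\sum_iW_iV_i^\top$ gives (6). ∎

### 7.2 Expansions 3 & 4

The auxiliary expansions fix one angle $\theta_i$ and vary the other, $\theta_j$, through $t=\tan\theta_j$. The case $(i,j)=(1,2)$ is **E3**, and $(i,j)=(2,1)$ is **E4**.

Form $\mathbf M_{\theta_i}$ from $\mathbf M$ by replacing its $i$th block column with that of $\cos\theta_i\,\mathbf M+\sin\theta_i\,\mathbf N$. Form $\mathbf a_{\theta_i}$ from $\mathbf a$ by replacing its $i$th block with that of $\cos\theta_i\,\mathbf a+\sin\theta_i\,\mathbf b$. When $\mathbf M_{\theta_i}$ is invertible, let $\mathbf u_{\theta_i}=-\mathbf M_{\theta_i}^{-\top}\mathbf a_{\theta_i}$, and let $Z_{\theta_i}$ be the $j$th block column of $\mathbf M_{\theta_i}^{-\top}$. Finally, put $N_1^\top=[B_1\ \ D_1]$ and $N_2^\top=[D_2\ \ B_2]$, so that $\nabla_jJ_i=N_i^\top u+b_i$.

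**Proposition 4 (E3 & E4).** *If $\mathbf M_{\theta_i}$ and $\frac1tI+Z_{\theta_i}N_i^\top$ are invertible, the unique SVO-equilibrium is*
$$
\mathbf u_\theta=\mathbf u_{\theta_i}-G_{\theta_i}(t)\,Z_{\theta_i}\big(b_i+N_i^\top\mathbf u_{\theta_i}\big),\qquad
G_{\theta_i}(t)=\Big(\tfrac1tI+Z_{\theta_i}N_i^\top\Big)^{-1}.
$$
*If in addition $N_iZ_{\theta_i}^\top$ is diagonalizable, with $\lambda_k,V_k,W_k$ defined for this matrix as in Section 4.2, then $G_{\theta_i}(t)=\sum_kW_k\big(\frac1t+\lambda_k\big)^{-1}V_k^\top$.*

*Proof.* Divide player $j$'s equation in (2) by $\cos\theta_j$. With $E_j$ the $j$th block column of $I_d$, the system becomes
$$
\mathbf M_{\theta_i}^\top(u-\mathbf u_{\theta_i})+tE_j(N_i^\top u+b_i)=0.
$$
Multiplying by $\frac1t\mathbf M_{\theta_i}^{-\top}$ and collecting terms in $u-\mathbf u_{\theta_i}$ gives
$$
\Big(\tfrac1tI+Z_{\theta_i}N_i^\top\Big)(u-\mathbf u_{\theta_i})=-Z_{\theta_i}\big(b_i+N_i^\top\mathbf u_{\theta_i}\big),
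$$
which is the first claim. For the second, apply $G_{\theta_i}(t)$ to $I=\sum_kW_kV_k^\top$ and use $Z_{\theta_i}N_i^\top W_k=\lambda_kW_k$. ∎
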